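# A $2^{\Omega(n^2)}$ lower bound on the worst-case number of spurious minima in the information-theoretic ICA approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

For two channels and the cubic nonlinearity, Cheung and Xu showed that stability of the correct solutions of information-theoretic ICA brings global convergence with it. We show how badly this can fail with other nonlinearities and many channels. Let $h$ be smooth, odd, strictly decreasing and non-polynomial, with derivatives of polynomial growth and a non-zero third Hermite coefficient. The usual reversed sigmoids qualify. For every $n_0$ we construct one symmetric log-concave source density with three properties. The correct solutions are the only global minima for every number $n$ of channels. The averaged algorithm finds them from almost every start when $n\le n_0$. For all large $n$, the cost function has at least $2^{cn^2}$ separate sets of spurious local minima, with $c>0$. The same holds for $h(y)=-y^p$ with odd $p\ge 9$, and for $p=5,7$ if two source densities are allowed. For polynomial nonlinearities the order $n^2$ of the exponent is optimal.

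*Keywords:* Independent component analysis; Nonlinearity; Global convergence; Spurious minima; Hermite coefficients

## 1. Introduction

In noiseless Independent Component Analysis (ICA), independent zero-mean sources $s=[s_1,\dots,s_n]^{\mathrm T}$ are observed through a non-singular mixing matrix $A$. A de-mixing matrix $W$ produces the outputs $y=Vs$, where $V=WA$ has rows $v_k^{\mathrm T}$. Up to a constant, the information-theoretic approach [2,3] with nonlinearity $h$ minimizes

$$J(V)=-\ln|\det V|+\sum_{k=1}^n\Psi(v_k),\qquad \Psi(v)=\mathbb E\,G(v^{\mathrm T}s),\qquad G'=-h. \tag{1}$$

The natural gradient algorithm, averaged over the sources, is

$$\dot V=\mathbb E[I+h(y)y^{\mathrm T}]V=-\nabla J(V)V^{\mathrm T}V. \tag{2}$$

For odd decreasing $h$, there are $2^nn!$ equilibrium points that are scaled permutation matrices. They are called the *correct solutions*.

Cheung and Xu [6] studied the global shape of $J$ for this class of nonlinearities. For $n=2$ and cubic $h$, they listed all sixteen equilibrium points and obtained a global convergence theorem. In that case, spurious minima occur only when the correct solutions are unstable, and there are then eight of them.

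We ask how far such an analysis can be carried. Let $h$ be a reversed sigmoid or $-y^p$ with odd $p\ge5$, and fix $n_0$. We construct sources for which

- the correct solutions are stable, and are the only global minima, for every $n$;
- global convergence holds from almost every start for every $n\le n_0$;
- for all large $n$ there are $2^{\Omega(n^2)}$ separate sets of spurious local minima.

The source densities do not depend on $n$. One density suffices except for $p=5,7$, where we use two. Theorem 11 gives the general conditions on $h$. For polynomial $h$, no sources give more than $2^{O(n^2)}$ such sets. The cubic also attains this order, on super-Gaussian sources (Corollary 12).

The local stability of correct solutions is well understood [1,6,8]. Spurious minima are known for the likelihood [9], the entropy contrast [16] and FastICA [18]. Direct sums of examples of bounded size give only $2^{O(n\log n)}$ minima, the same order as the number of relabellings of channels and sources. We know of no earlier lower bound beyond that order. Topological bounds for Auerbach bases [17], which apply to power nonlinearities, count equilibria of all types. Counts of minima that are exponential in the number of parameters are known for random landscapes [4]. Here the cost function is deterministic, and the minima come from mismatch of the nonlinearity rather than from sampling noise.

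The proof uses sources with Gram–Charlier densities, an expansion familiar in ICA [2]. Its main step adds to $J$ a penalty that favours a prescribed pattern of $\Theta(n^2)$ signs. Second-order optimality forces the penalty to be constant near each minimizer, so that minimizer is a local minimum of $J$ itself. The step is in the spirit of Ekeland's principle [7] and of energy barrier arguments for associative memories [15]. The rank-two rotations used to test optimality are taken from Jin [10]. He used them to show that signed permutations are the only local maxima of the $\ell_4$ norm on the orthogonal group, a result first obtained by Boumal [5].

Section 2 derives properties of the cost function that are uniform in $n$. Section 3 constructs the spurious minima and arrives at the main theorem. Section 4 checks its conditions for common nonlinearities, and Section 5 concludes. One longer estimate is proved in the Appendix.

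## 2. Properties of the cost function

We call $h$ *admissible* if it is $C^\infty$, odd and strictly decreasing, and each of its derivatives has polynomial growth. Then $G$ is even and convex. The same $h$ is used in every channel.

Let $Z$ be standard Gaussian, with density $\varphi$, and let $\mathrm{He}_m$ be the monic Hermite polynomials. Since $\mathbb E[\rho ZG'(\rho Z)]$ increases from $0$ to $\infty$ with $\rho$, we may replace $G(y)$ by $G(\rho y)$ so that $\mathbb EG''(Z)=1$. This only rescales $V$. With this normalization, put

$$\beta_m=\mathbb EG^{(m)}(Z)=-\mathbb E[h(Z)\mathrm{He}_{m-1}(Z)].$$

Note that $1+\beta_4=\mathbb E[Z^2G''(Z)]>0$.

For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm and $\circ$ is the entrywise product.

### 2.1. Traps and an upper bound on their number

A connected family of minima should be counted only once. We therefore define a *trap* of a function to be a non-empty compact set $M$ on which the function is constant, and such that it is strictly larger on $U\setminus M$ for some neighbourhood $U$ of $M$. A strict local minimum is a trap with one point.

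Since $J$ does not increase along (2), every neighbourhood of a trap holds an open set of trajectories for all time.

**Lemma 1.** *Let $h$ be an odd polynomial of degree $p$, and let the sources have finite moments of order $p+1$. Then $J$ has at most $(p+1)(2p+1)^{n^2-1}$ pairwise disjoint traps.*

**Proof.** The equilibrium points are the real solutions of $\mathbb E[h(Vs)s^{\mathrm T}]V^{\mathrm T}=-I$. These equations have degree at most $p+1$ in $n^2$ unknowns. A real variety in $\mathbb R^m$ defined by equations of degree at most $k$ has at most $k(2k-1)^{m-1}$ components [14].

Each component is connected by piecewise smooth paths, so $J$ is constant on it. Its intersection with a trap is therefore both open and closed in it. Hence disjoint traps contain different components. □

### 2.2. Nearly Gaussian sources

Let source $l$ have the density

$$\varphi(s)\Big(1+\tau\sum_m p_{lm}\mathrm{He}_m(s)\Big). \tag{3}$$

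Here $0<\tau\le1$, the index $m$ is even with $4\le m\le K$, $|p_{lm}|\le K$, and the expression is assumed non-negative. These sources are symmetric and have unit variance. Define

$$p_l(x)=\sum_m p_{lm}x^m,\qquad \gamma_l(x)=\sum_m p_{lm}\beta_mx^m=\psi_l(x^2).$$

Unless stated otherwise, constants $C$ and those implied by $O(\cdot)$ depend only on $h$ and $K$. They never depend on $n$.

**Lemma 2.** *Let $\frac12\le\|v\|\le2$ and $\omega=\big|\|v\|-1\big|+\tau\sum_lv_l^4$. Then*

$$\nabla\Psi(v)=\alpha v+\tau\zeta,\qquad \nabla^2\Psi(v)=\alpha I+\xi vv^{\mathrm T}+\tau(zv^{\mathrm T}+vz^{\mathrm T})+\tau H, \tag{4}$$

*where $\xi$ is a scalar, $|z_l|\le C|v_l|^3$, and*

$$\alpha=\mathbb EG''(\|v\|Z)+O\Big(\tau\sum_l v_l^4\Big),\qquad \zeta_l=\gamma_l'(v_l)+O(\omega|v_l|^3),$$

$$\Big|x^{\mathrm T}Hx'-\sum_l\gamma_l''(v_l)x_lx'_l\Big|\le C(\omega+\tau)\|v\circ x\|\,\|v\circ x'\|\quad\text{for all }x,x'.$$

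*If $\|v\|=1$, then also $\Psi(v)=\mathbb EG(Z)+\tau\sum_l\gamma_l(v_l)+O(\tau^2\sum_lv_l^4)$.*

**Proof.** Let $\langle f\rangle_B$ be $\mathbb Ef(v^{\mathrm T}s)$ after the sources indexed by $B$ are replaced with independent standard Gaussians. Khintchine's inequality bounds each moment of the resulting sum uniformly in $n$ and $B$. So $\langle G^{(m)}\rangle_B=O(1)$ for each fixed $m$.

Write $D$ for differentiation of $f$. Gaussian integration by parts gives, for $l\notin B$,

$$\langle f\rangle_B=\langle f\rangle_{B\cup\{l\}}+\tau\langle p_l(v_lD)f\rangle_{B\cup\{l\}}. \tag{5}$$

Replacing the sources one at a time, as in Lindeberg's method, we obtain

$$\langle G^{(m)}\rangle_B=\mathbb EG^{(m)}(\|v\|Z)+O\Big(\tau\sum_l v_l^4\Big)=\beta_m+O(\omega). \tag{6}$$

Inserting (6) into the same telescoping sum gives the expansion of $\Psi$.

For $l\in B$ we have $\partial_l\langle f\rangle_B=v_l\langle f''\rangle_B$. For $l\notin B$, Eq. (5) then gives

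$$\partial_l\langle f\rangle_B=v_l\langle f''\rangle_B+\tau\langle p_l'(v_lD)f'\rangle_{B\cup\{l\}}.$$

Applying these rules twice proves (4), with $\alpha=\langle G''\rangle_\emptyset$, $\xi=\langle G^{(4)}\rangle_\emptyset$ and

$$\zeta_l=\langle p_l'(v_lD)G'\rangle_{\{l\}},\qquad z_l=\langle p_l'(v_lD)G'''\rangle_{\{l\}},$$

$$H_{ll}=\langle p_l''(v_lD)G''\rangle_{\{l\}},\qquad H_{jl}=\tau\langle p_j'(v_jD)p_l'(v_lD)G''\rangle_{\{j,l\}}\quad(j\ne l).$$

The estimates follow from (6), from $|H_{jl}|\le C\tau|v_j|^3|v_l|^3$ for $j\ne l$, and from $\sum_l|v_l|^3|x_l|\le4\|v\circ x\|$. □

### 2.3. Reduction to orthogonal matrices

Write $V=PQ$, with $P$ symmetric positive definite and $Q\in O(n)$. The function $P\mapsto J(PQ)$ is strictly convex. This extends the convexity along radial lines in [6, Theorem 5].

Let $\theta(X)$ be the largest sum of fourth powers along a row or a column of $X$, and write $\theta=\theta(Q)\le1$. We use the following consequence of the Cauchy–Schwarz inequality:

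$$|X_{kl}|\le|Y_{kl}Y'_{kl}|\ \text{ for all }k,l\quad\Longrightarrow\quad\|X\|\le\max_k\|Y_{k\cdot}\|\,\max_l\|Y'_{\cdot l}\|. \tag{7}$$

**Lemma 3.** *For all small $\tau$, uniformly in $n$, the function $P\mapsto J(PQ)$ has a minimizer $P(Q)=I+S$. It depends smoothly on $Q$ and satisfies $\|S\|\le C\tau\sqrt\theta$ and $\theta(P(Q)Q)\le C\theta$.*

**Proof.** Let $S$ be symmetric with $\|S\|\le\frac12$, and put $P=I+S$, $V=PQ$. The rows and columns of $SQ$ have length at most $\|S\|$, so

$$\theta(V)^{1/4}\le\theta^{1/4}+\|S\|.$$

Let $\mathcal A$ be diagonal with entries $\alpha(v_k)$, and let $\Gamma$ have rows $\zeta(v_k)^{\mathrm T}$. By (7), $\|\Gamma\|\le C\sqrt{\theta(V)}$. Since $\|v_k\|^2=(P^2)_{kk}$, Lemma 2 gives

$$\mathcal A=I+\beta_4\operatorname{diag}S+O(\|S\|^2+\tau\theta(V)).$$

With $\operatorname{sym}$ denoting the symmetric part, the gradient with respect to $P$ is

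$$-P^{-1}+\operatorname{sym}(\mathcal AP+\tau\Gamma Q^{\mathrm T})=2S+\beta_4\operatorname{diag}S+O(\|S\|^2+\tau\sqrt\theta) \tag{8}$$

in operator norm. The linear part has an inverse bounded independently of $n$, because $2+\beta_4>1$. Brouwer's theorem therefore gives a zero of (8) in a ball $\|S\|\le C\tau\sqrt\theta$. By strict convexity this zero is the minimizer. The implicit function theorem gives smoothness. □

Define the reduced cost and its first approximation by

$$F(Q)=\frac{J(P(Q)Q)-n\,\mathbb EG(Z)}{\tau},\qquad f(Q)=\sum_{k,l}\gamma_l(Q_{kl}).$$

The map $Q\mapsto P(Q)Q$ takes the critical points of $F$ bijectively to the equilibrium points of $J$. It takes traps to traps, and signed permutation matrices to the correct solutions.

For antisymmetric $\Omega$, let $\partial_\Omega^2$ denote the second derivative at $t=0$ along the geodesic $e^{t\Omega}Q$.

**Lemma 4.** *For all small $\tau$, uniformly in $n$,*

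$$|F-f|\le C\tau\sum_{k,l}Q_{kl}^4,\qquad|\partial_\Omega^2(F-f)|\le C\tau\big(\|Q\circ(\Omega Q)\|_F^2+\theta\|\Omega\|_F^2\big).$$

The proof is in the Appendix.

We shall mostly use Jin's rotations $\Omega=e_i(Qe_j)^{\mathrm T}-(Qe_j)e_i^{\mathrm T}$, for which we write $\partial_{ij}^2$. They satisfy $\|\Omega\|_F^2\le2$. The derivatives $\dot Q=\Omega Q$ and $\ddot Q=\Omega^2Q$ are

$$\begin{aligned}\dot Q_{kl}&=1_{k=i,\,l=j}-Q_{kj}Q_{il},\\ \ddot Q_{kl}&=-1_{k=i}Q_{il}-1_{l=j}Q_{kj}+Q_{ij}(1_{k=i,\,l=j}+Q_{kj}Q_{il}).\end{aligned} \tag{9}$$

From (7) and (9),

$$\|Q\circ\dot Q\|_F^2\le Q_{ij}^2+\theta,\qquad\sum_{k,l}|Q_{kl}|^3|\ddot Q_{kl}|\le2\theta+Q_{ij}^4+|Q_{ij}|\sqrt\theta. \tag{10}$$

### 2.4. Correct solutions and global convergence with few channels

**Lemma 5.** *Fix integers $q\ge3$ and $n_0\ge2$. There is $\epsilon_1=\epsilon_1(q,n_0)>0$ with the following property. Suppose that every $\psi_l$ is within $\epsilon_1$ of $-u^q$ in $C^2[0,1]$, and that $\tau$ is small enough in terms of $h,K,q,n_0$. Then:*

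*(a) For every $n$, the correct solutions are the only global minima of $J$, and their Hessians are positive definite.*

*(b) For $n\le n_0$, the Hessian at every other equilibrium point has a negative eigenvalue. The solution of (2) converges to a correct solution from almost every non-singular initial matrix.*

**Proof.** (a) Put $\Delta=n-\sum Q_{kl}^4$. We have $u-u^q\ge u(1-u)$ on $[0,1]$. So, for small $\epsilon_1$, we have $\psi_l(u)-u\psi_l(1)\ge\frac12u(1-u)$. Summing over the entries gives

$$f(Q)-f(\Pi)\ge\Delta/2$$

for every signed permutation matrix $\Pi$.

Let $u_k=\max_lQ_{kl}^2$, so that $\Delta\ge\sum_k(1-u_k)$. The rows with $u_k>\frac12$ have their largest entries in different columns. Choose $\Pi$ to match these positions and signs. Each such row contributes at most $2(1-u_k)$ to $\|Q-\Pi\|_F^2$, and each other row at most $4\le8(1-u_k)$. Thus $\|Q-\Pi\|_F^2\le8\Delta$.

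If $\det(Q\Pi^{\mathrm T})=-1$, then $\|Q-\Pi\|_F\ge2$, and changing one sign in $\Pi$ at most doubles this distance. We can therefore write $Q=e^\Omega\Pi$ with

$$\|\Omega\|_F^2\le(\pi/2)^2\cdot32\Delta\le80\Delta.$$

The point $\Pi$ is critical for both $F$ and $f$. Integrating Lemma 4 along the geodesic gives

$$F(Q)-F(\Pi)\ge\Delta/2-C\tau\Delta\ge\Delta/4.$$

By symmetry, $F$ has the same value at all signed permutations. Near each of them, $\Delta=2\|\Omega\|_F^2+O(\|\Omega\|_F^3)$. This proves (a).

(b) We first treat $f_*(Q)=-\sum Q_{kl}^{2q}$, following Jin's argument for $q=2$. Its Hessian at the signed permutations is positive definite, since $f_*+n\ge\Delta$.

At any other critical point, let $Q_{ij}$ be an entry of largest modulus among those of modulus below one. Put $u=Q_{ij}^2\in(0,1)$ and

$$t=\sum_{l\ne j}Q_{il}^{2q}+\sum_{k\ne i}Q_{kj}^{2q}\in[0,\,2u^{q-1}(1-u)].$$

Criticality says that $Q^{\circ(2q-1)}Q^{\mathrm T}$ is symmetric. With (9), this gives $\sum Q_{kl}^{2q-1}\ddot Q_{kl}=-t$. Keeping only row $i$ and column $j$ in the remaining, non-negative, term, we get

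$$-\frac1{2q}\partial_{ij}^2f_*\ge(2q-1)\big[u^{q-1}(1-u)^2+ut\big]-t.$$

The right side is affine in $t$ and positive at $t=0$. At the other endpoint it equals $u^{q-1}(1-u)[2q-3+(2q-1)u]>0$. Hence $f_*$ has a direction of negative curvature.

For $n\le n_0$, Lemma 4 makes $F$ as close to $f_*$ in $C^2$ as we wish, by taking $\epsilon_1$ and then $\tau$ small. Near each signed permutation, that permutation is then the only critical point of $F$. Elsewhere, by compactness, $F$ has no critical point with positive semidefinite Hessian. This proves the first statement.

Eq. (2) is a gradient flow for an analytic Riemannian metric. The sublevel sets of $J$ are compact, by Hadamard's inequality and the at least linear growth of $\Psi$. By (5), $\Psi$ is a finite sum of polynomials times the functions $\mathbb EG^{(m)}(\|v\|Z)$, so $J$ is real analytic. Every precompact trajectory of an analytic gradient flow converges [13].

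Finally, for a $C^1$ local diffeomorphism, the set of points converging to linearly unstable fixed points has measure zero [11]. We apply this to the time-one map. □

## 3. Investigation of the spurious minima in the many-channel case

We first give a small fraction of the sources a much larger kurtosis than the rest, and show that the signs in their columns can be prescribed almost freely. We then reproduce this situation inside a system of identically distributed sources.

### 3.1. Orthogonal matrices with nearly prescribed signs

**Lemma 6.** *Let $0<\delta<\frac14$ and $1\le d\le\delta N$. For at least $2^{Nd-d}$ sign matrices $\sigma\in\{\pm1\}^{N\times d}$ there is $Q^\sigma\in O(N)$ such that:*

*(a) Each column $l\le d$ satisfies $\sum_k(Q^\sigma_{kl})^4\le\dfrac{(1+(12\delta)^{1/4})^4}{(1-4\delta)^2N}$.*

*(b) In each such column, $\sqrt N\sigma_{kl}Q^\sigma_{kl}\ge\frac12$ for all but at most $16\delta N$ rows.*

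*(c) The fourth powers of the entries in the other columns sum to at most $3$.*

**Proof.** Choose the columns of $\sigma$ successively and apply the Gram–Schmidt process. Let $\Lambda$ be the projection onto the span of the previous columns. For a uniformly random sign vector $x$, put $b=\Lambda x$. Then

$$\mathbb E\|b\|^2\le\delta N,\qquad \mathbb E\|b\|_4^4\le3\sum_k\Lambda_{kk}^2\le3\delta N.$$

By Markov's inequality, at least half of the vectors $x$ satisfy both $\|b\|^2\le4\delta N$ and $\|b\|_4^4\le12\delta N$.

For these $x$, take the new column to be $(x-b)/\|x-b\|$. We have $(1-4\delta)N\le\|x-b\|^2\le N$, so Minkowski's inequality gives (a). At most $16\delta N$ entries of $b$ exceed $\frac12$ in modulus, which gives (b).

Complete the matrix by a uniformly random orthonormal basis of the complement. This has dimension $m=N-d$ and projection $\Lambda'$. Each new column has expected fourth-power sum $3\sum_k(\Lambda'_{kk})^2/(m(m+2))\le3/m$. Some completion therefore satisfies (c). □

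### 3.2. Number of traps with two classes of columns

Let $w_l=1$ for $l\le d$ and $w_l=1/L$ for $l>d$. On $O(N)$, put

$$f_0(Q)=\tfrac14\sum_{k,l}w_lQ_{kl}^4.$$

**Lemma 7.** *There is an absolute constant $\delta>0$ with the following property. Let $L\ge L_0:=6/\delta^2$ and $\delta N/2\le d\le\delta N$. Let $\tilde F$ be smooth on $O(N)$, and suppose that everywhere, for all $i,j$,*

$$|\tilde F-f_0|\le\frac\delta L\sum_{k,l}Q_{kl}^4,\qquad|\partial_{ij}^2(\tilde F-f_0)|\le\frac\delta L(Q_{ij}^2+\theta). \tag{11}$$

*Then $\tilde F$ has at least $2^{\delta N^2/20}$ pairwise disjoint traps on which $\theta\le10L/N$.*

**Proof.** Fix a smooth function $\phi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[\frac14,\infty)$. For each $\sigma$ from Lemma 6, define the penalty

$$B_\sigma(Q)=\frac\lambda{N^2}\sum_{k\le N,\ l\le d}\phi(\sqrt N\sigma_{kl}Q_{kl}).$$

By (9), $\|\dot Q\|_F^2\le2$ and $\sum|\ddot Q_{kl}|\le2\sqrt N+2N|Q_{ij}|$. We can thus fix an absolute $\lambda\in(0,1]$ such that

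$$|\partial_{ij}^2B_\sigma|\le\tfrac18(Q_{ij}^2+1/N). \tag{12}$$

Let $Q$ be any global minimizer of $\tilde F+B_\sigma$.

*Step 1: $Q$ keeps most of the signs.* Eq. (11) gives $|\tilde F-f_0|\le4\delta f_0$. Also $3/L\le\delta d/N$. Lemma 6 therefore yields

$$(\tilde F+B_\sigma)(Q^\sigma)\le(1+\kappa(\delta))\frac d{4N},$$

where $\kappa(\delta)$ depends only on $\delta$ and tends to $0$ with it. Fix $\delta\le1/80$ such that $\kappa(\delta)+4\delta\le\lambda$.

Every unit column has fourth-power sum at least $1/N$, so $f_0\ge d/(4N)$. Comparing $Q$ with $Q^\sigma$, we obtain

$$f_0(Q)\le\delta,\qquad B_\sigma(Q)\le\frac{\lambda d}{4N}. \tag{13}$$

In particular, $\sigma_{kl}Q_{kl}\le0$ for at most $Nd/4$ entries in the first $d$ columns.

*Step 2: $Q$ has no large entries.* Put

$$r_i=\sum_lw_lQ_{il}^4,\qquad c_j=\sum_kQ_{kj}^4,\qquad T_{ij}=\sum_{k,l}w_lQ_{kl}^2Q_{kj}^2Q_{il}^2.$$

Eq. (9) gives

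$$\partial_{ij}^2f_0=3w_jQ_{ij}^2-5w_jQ_{ij}^4+3T_{ij}-r_i-w_jc_j+Q_{ij}\sum_{k,l}w_lQ_{kl}^3Q_{kj}Q_{il}.$$

The last term is at most $2|Q_{ij}|\sqrt{f_0T_{ij}}\le f_0Q_{ij}^2+T_{ij}$. Since $\partial_{ij}^2(\tilde F+B_\sigma)\ge0$ at a minimizer, Eqs. (11)–(13) imply

$$r_i+w_jc_j\le4Q_{ij}^2+4T_{ij}+\frac{\delta\theta}L+\frac1{8N}. \tag{14}$$

The matrix $Q\circ Q$ is doubly stochastic. So the averages of $Q_{ij}^2$ and $T_{ij}$, over either $i$ or $j$, are at most $1/N$. Averaging (14) shows that every $r_i$ and every $w_jc_j$ is at most $9/N+\delta\theta/L$. Hence $\theta\le9L/N+\delta\theta$, and so $\theta\le10L/N$. In particular, $\delta\theta/L\le1/(8N)$.

*Step 3: $Q$ has no small entries in its first $d$ columns.* Two applications of the Cauchy–Schwarz inequality give

$$T_{ij}\le\sqrt{c_j}\sum_lw_lQ_{il}^2\sqrt{c_l}\le2\sqrt{f_0r_ic_j}.$$

Thus $4T_{ij}\le r_i+16f_0c_j\le r_i+c_j/4$. For $j\le d$, Eq. (14) becomes

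$$\tfrac34c_j\le4Q_{ij}^2+\frac1{4N}.$$

As $c_j\ge1/N$, we conclude that $Q_{ij}^2\ge1/(8N)$. In particular, $\sqrt N|Q_{ij}|>\frac14$.

*Step 4: counting.* Let $\sigma'$ be the sign pattern of the first $d$ columns of $Q$. Let $M$ be the set of all global minimizers of $\tilde F+B_\sigma$ with this pattern. By Step 3, $M$ is compact and lies in the open set

$$\{\sqrt N\sigma'_{kl}Q_{kl}>\tfrac14\ \text{ for all }k\text{ and all }l\le d\}.$$

The penalty $B_\sigma$ is constant on this set. So $M$ is a trap of $\tilde F$. Traps with different patterns are disjoint.

By Step 1, $\sigma'$ is within Hamming distance $Nd/4$ of $\sigma$. A ball of that radius contains at most $2^{0.82Nd}$ patterns. The number of distinct $\sigma'$ is therefore at least $2^{0.18Nd-d}\ge2^{\delta N^2/20}$, where we used $N\ge1/\delta\ge80$. □

From now on, $\delta$ and $L_0$ are the constants of Lemma 7.

**Corollary 8.** *Fix $a>0$, $L\ge L_0$ and $K$. Consider $N$ sources of the form (3), with $\delta N/2\le d\le\delta N$. Suppose that the coefficient of $x^4$ in $\gamma_l$ is $aw_l/4$. If $\tau$ is small enough and $N$ is large enough, in terms of $h,K,a,L$, then $J$ has at least $2^{\delta N^2/20}$ pairwise disjoint traps. On them,*

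$$\max_{k,l}|V_{kl}|=O(N^{-1/4}),\qquad\|VV^{\mathrm T}-I\|=O(N^{-1/2}).$$

*Here the constants may also depend on $a$ and $L$.*

**Proof.** The polynomial $b_l(x)=\gamma_l(x)/a-w_lx^4/4$ is divisible by $x^6$. Take a smooth cutoff $\chi$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Put $\tilde b_l(x)=\chi(x/\eta)b_l(x)$ and

$$\tilde F=f_0+\sum_{k,l}\tilde b_l(Q_{kl})+(F-f)/a.$$

For $m=0,1,2$ we have $|\tilde b_l^{(m)}(x)|\le C\eta^2|x|^{4-m}$. Lemma 4 and Eq. (10) now give (11), once $\eta$ and $\tau$ are small.

On the traps from Lemma 7, all entries have modulus at most $(10L/N)^{1/4}$. For large $N$ this is below $\eta$, so $\tilde F=F/a$ near these traps. Lemma 3 transfers them to $J$ and gives the two estimates. □

### 3.3. Stability of block solutions for identically distributed sources

The normalized sum of $L$ identically distributed sources has $1/L$ times their kurtosis. Such sums will serve as the second class of sources. The other $L-1$ directions in each block must be occupied by outputs that are themselves stable.

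**Lemma 9.** *Let $L\ge L_0$ be a power of two. Let all sources have the density (3) with one fixed polynomial $p$, and suppose that*

$$\psi''(0)>0,\qquad\psi'(1/L)<0,\qquad\psi''(1/L)>0. \tag{15}$$

*For each small enough $\tau$ and all large $n$, $J$ has at least $2^{\delta n^2/(20L^2)}$ pairwise disjoint traps. On them, every output mixes at least two sources.*

**Proof.** Put $\ell=\lfloor n/(L+3\delta/4)\rfloor$, $d=n-L\ell$ and $N=d+\ell$. For large $n$ we have $\delta N/2\le d\le\delta N$, and $N\ge n/L$.

Divide the sources into $d$ singletons and $\ell$ blocks of size $L$. In each block, use the orthonormal basis given by a Hadamard matrix with a constant first row. Call the singletons and the constant vectors the *main* basis vectors. Call the others the *auxiliary* basis vectors.

*The main system.* The $N$ main coordinates of $s$ are independent. The characteristic function of (3) is $e^{-t^2/2}(1+\tau p(it))$. So the main coordinate of a block again has the form (3), with polynomial

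$$\big[(1+\tau p(x/\sqrt L))^L-1\big]/\tau.$$

Its degree and coefficients are bounded uniformly in $\tau$. Its coefficient of $x^4$ is $1/L$ times that of $p$. Corollary 8 thus applies to the cost $J_N$ of the main coordinates, with $a=2\psi''(0)$.

*The lift.* For an auxiliary vector $u$, let $\rho>0$ minimize $-\ln\rho+\Psi(\rho u)$. By symmetry, $\rho$ does not depend on $u$, and $\nabla\Psi(\rho u)=u/\rho$. Lemma 2 and $2+\beta_4>0$ give $\rho=1+O(\tau)$.

In the new basis, consider

$$\hat X=\begin{bmatrix}X&0\\0&\rho I\end{bmatrix},\qquad E=\begin{bmatrix}0&E_{12}\\E_{21}&E_{22}\end{bmatrix}.$$

Then $J(\hat X)=J_N(X)+\text{const}$. If $v$ is constant on each block, so is $\nabla\Psi(v)$. It follows that the derivative of $J$ at $\hat X$ vanishes in every direction $E$, for every non-singular $X$.

*Stability of the lift.* Let $X$ lie in one of the traps of $J_N$. We show that the second derivative is positive in every direction $E\neq0$.

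Consider first an auxiliary row $v=\rho u$. From $v^{\mathrm T}\nabla\Psi(v)=1$ and Lemma 2,

$$\rho^2\alpha=1-2\tau\psi'(1/L)+O(\tau^2).$$

By symmetry, $u$ is an eigenvector of $\nabla^2\Psi(v)$, and its eigenvalue is non-negative. Outside the block of $u$, this Hessian is $\alpha I$. On the part of the block orthogonal to $u$, it is $\alpha+\tau\gamma''(L^{-1/2})+O(\tau^2)$, which equals

$$\rho^{-2}\big[1+4\tau\psi''(1/L)/L+O(\tau^2)\big].$$

For small $\tau$, Eq. (15) therefore gives $\nabla^2\Psi(v)\ge(1+\mu)\rho^{-2}I$ on $u^\perp$, with $\mu>0$ independent of $n$.

For a main row, Lemma 2 and Corollary 8 show that $\nabla^2\Psi$, restricted to the auxiliary directions, is $I+o(1)$ in operator norm as $n\to\infty$. Also $\|X^{-1}\|=1+o(1)$. The determinant term contributes

$$\operatorname{tr}\big((\hat X^{-1}E)^2\big)=2\rho^{-1}\operatorname{tr}(X^{-1}E_{12}E_{21})+\rho^{-2}\operatorname{tr}(E_{22}^2).$$

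Split $E_{22}$ into its diagonal part $E_{\mathrm d}$ and its off-diagonal part $E_{\mathrm o}$. The second derivative of $J$ is at least

$$(1-o(1))\|E_{12}\|_F^2-\frac{2+o(1)}\rho\|E_{12}\|_F\|E_{21}\|_F+\frac{1+\mu}{\rho^2}\|E_{21}\|_F^2+\frac{\|E_{\mathrm d}\|_F^2+\mu\|E_{\mathrm o}\|_F^2}{\rho^2}.$$

For large $n$ this is positive whenever $E\ne0$.

By continuity and compactness, $J(\hat X'+E)>J(\hat X')$ for all $X'$ near the trap and all small $E\ne0$. The lifted set is thus a trap of $J$. Its auxiliary rows mix $L$ sources. Its main rows have length $1+o(1)$ and entries $o(1)$, so they are mixtures as well. □

### 3.4. Limits of global convergence

**Remark 10.** If the polynomial $\mathcal P=\sum_mp_m\mathrm{He}_m$ has a positive leading coefficient, then $\varphi(1+\tau\mathcal P)$ is a positive log-concave density for all small $\tau$. Positivity holds because $\mathcal P$ is bounded below. Moreover, $(\ln(1+\tau\mathcal P))''\le\tau\mathcal P''/(1+\tau\mathcal P)$. This is at most $\frac12$ outside a fixed interval, and it is $O(\tau)$ inside.

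Let $\nu(h)$ be the number of even $m\ge4$ with $\beta_m\ne0$.

**Theorem 11.** *Let $h$ be admissible, with $\beta_4\ne0$ and $\nu(h)\ge4$, and let $n_0\ge2$. There are a smooth symmetric log-concave density and a constant $c>0$ such that, for $n$ independent sources with this density:*

*(i) For every $n$, the correct solutions are the only global minima of $J$, and their Hessians are positive definite.*

*(ii) For every $n\le n_0$, $J$ has no other local minima, and (2) converges to a correct solution from almost every non-singular initial matrix.*

*(iii) For all large $n$, $J$ has at least $2^{cn^2}$ pairwise disjoint traps, on which every output mixes at least two sources.*

*If $\beta_4\ne0$ and only $\nu(h)\ge2$ is assumed, the conclusions hold with two such densities. Then (i) and (ii) hold for every assignment of the two densities to the sources. Statement (iii) holds when $\lfloor\delta n\rfloor$ sources have the first density and the rest have the second, with the absolute constant $c=\delta/20$.*

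**Proof.** Suppose $\nu(h)\ge4$. Choose $2<q_1<q_2<q$ such that $\beta_{2q_1}$, $\beta_{2q_2}$ and $\beta_{2q}$ are non-zero. Choose $a_1,a_2$ so that

$$g(t)=t^2+a_1t^{q_1}+a_2t^{q_2}-t^q$$

satisfies $g'(1)=-1$ and $g''(1)=1$. This linear system has determinant $q_1q_2(q_2-q_1)\ne0$.

As $L\to\infty$, we have $L^{-q}g(Lu)\to-u^q$ in $C^2[0,1]$. Fix a power of two $L\ge L_0$ for which the distance is less than $\epsilon_1(q,n_0)/2$.

Since the four Hermite coefficients are non-zero, we can choose $p$ so that

$$\psi(u)=L^{-q}g(Lu)+\kappa\beta_{2q+2}u^{q+1}.$$

The last term comes from giving $p$ the leading term $\kappa x^{2q+2}$. For small $\kappa>0$, both (15) and the hypothesis of Lemma 5 hold. Now fix $\tau$ small enough for Remark 10 and Lemmas 5 and 9. These give (i)–(iii), with $c=\delta/(20L^2)$.

If $\nu(h)\ge2$, choose $q\ge3$ with $\beta_{2q}\ne0$. Take $L=L_0$ and, in the same way,

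$$\psi_l(u)=\kappa w_lu^2-u^q+\kappa\beta_{2q+2}u^{q+1},\qquad w_l\in\{1,1/L\}.$$

For small $\kappa>0$ and then small $\tau$, Lemma 5 gives (i) and (ii). Corollary 8, with $N=n$, gives (iii). □

**Corollary 12.** *Let $h$ be an admissible polynomial with $\beta_4\ne0$. The largest number of pairwise disjoint spurious traps of $J$, over all independent sources with finite moments, is $2^{\Theta(n^2)}$. For the cubic, this order is attained by super-Gaussian sources.*

**Proof.** The upper bound is Lemma 1. For the lower bound, apply Corollary 8 with $p_l(x)=w_lx^4/\beta_4+x^6$. The kurtosis of source $l$ is $24\tau w_l/\beta_4$, which is positive for the cubic. □

**Remark 13.** Permutations and sign changes of channels and sources form a group of order $(2^nn!)^2=2^{O(n\log n)}$. Identifying solutions related by them leaves the order of the exponent unchanged.

## 4. Application to common nonlinearities

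Consider the reversed sigmoids $h(y)=-2\tanh y$ and $h(y)=1-2\operatorname{logsig}y$. For both, $G''$ is strictly decreasing in $|y|$, so

$$\beta_4=\operatorname{Cov}(Z^2,G''(Z))<0.$$

Since $h$ is not a polynomial, completeness of the Hermite polynomials gives $\nu(h)=\infty$. Theorem 11 therefore applies to the Infomax algorithm with identically distributed sources.

For $h(y)=-y^p$ with odd $p\ge3$, we have $\beta_m>0$ for every even $m$ with $4\le m\le p+1$. Hence $\nu(h)=(p-1)/2$. Theorem 11 applies with one density for $p\ge9$, and with two for $p=5,7$. In each case Lemma 1 shows that (iii) is optimal up to the constant in the exponent.

The constructed sources have a small kurtosis with the sign of $\beta_4$. For the sigmoids they are slightly sub-Gaussian, although the stability condition holds strictly. They are thus not counterexamples to the rule of matching kurtosis signs [12].

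## 5. Conclusions

For the sigmoids and the odd powers beyond the cubic, three natural checks together do not exclude spurious minima: stability of the correct solutions, their global optimality, and global convergence up to any fixed number of channels. Sources can pass all three and still produce a number of traps that is exponential in the number $n^2$ of parameters. For polynomial nonlinearities this is the largest possible order.

The results concern the population cost and the averaged algorithm, on specially constructed sources, and the constants are very small. We have not estimated the probability that a random start falls into a trap, and we give no upper bound for non-polynomial nonlinearities. Theorem 11 does not apply to the cubic, for which $\nu(h)=1$.

## Appendix. Proof of Lemma 4

We use $\mathcal A$ and $\Gamma$ from the proof of Lemma 3. On $\|P\|\le2$, the Hessian of $P\mapsto J(PQ)$ is at least $\frac14$ in the Frobenius metric, because of the term $-\ln\det P$.

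*Values.* By Lemma 2,

$$J(Q)=n\,\mathbb EG(Z)+\tau f(Q)+O\Big(\tau^2\sum Q_{kl}^4\Big).$$

At $P=I$, the gradient in $P$ is $\mathcal A-I+\tau\operatorname{sym}(\Gamma Q^{\mathrm T})$. Its squared Frobenius norm is $O(\tau^2\sum Q_{kl}^4)$. By strong convexity, $J(Q)-J(P(Q)Q)$ obeys the same bound. This proves the first estimate.

*Second derivative with $P$ fixed.* Let $P=P(Q)=I+S$ and $V=PQ$. Put

$$\dot Q=\Omega Q,\quad\ddot Q=\Omega^2Q,\quad\dot V=P\dot Q,\quad\ddot V=P\ddot Q,\quad\mathcal D=\|Q\circ\dot Q\|_F^2+\theta\|\Omega\|_F^2.$$

By Lemma 3, every row of $V$ has $\omega\le C\tau\sqrt\theta$.

The determinant and the row lengths of $Pe^{t\Omega}Q$ do not depend on $t$. Hence $v_k^{\mathrm T}\dot v_k=0$ and $\|\dot v_k\|^2+v_k^{\mathrm T}\ddot v_k=0$. The terms of (4) containing $\alpha$, $\xi$ and $z$ drop out, leaving

$$\partial_t^2J=\tau\Big[\sum_k\dot v_k^{\mathrm T}H_k\dot v_k+\langle\Gamma,\ddot V\rangle\Big], \tag{A.1}$$

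where $H_k$ is the matrix $H$ for row $k$ and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product.

For the first sum, note that

$$\|V\circ\dot V-Q\circ\dot Q\|_F=\|V\circ(S\dot Q)+(SQ)\circ\dot Q\|_F\le C\tau\sqrt{\mathcal D}.$$

Also $\gamma_l''(x)/x^2$ is a polynomial, and $|V_{kl}-Q_{kl}|\le C\tau$. Lemma 2 then gives

$$\sum_k\dot v_k^{\mathrm T}H_k\dot v_k=\sum_{k,l}\gamma_l''(Q_{kl})\dot Q_{kl}^2+O(\tau\mathcal D). \tag{A.2}$$

For the second term, let $\Gamma^0_{kl}=\gamma_l'(Q_{kl})$. Then

$$|\Gamma_{kl}-\Gamma_{kl}^0|\le C\tau\sqrt\theta\,|V_{kl}|^3+C(V_{kl}^2+Q_{kl}^2)\,|(SQ)_{kl}|.$$

By (7), $\|\Gamma-\Gamma^0\|\le C\tau\theta$ and $\|\Gamma\|\le C\sqrt\theta$. The nuclear norm of $\ddot Q$ is $\|\Omega\|_F^2$. Therefore

$$\langle\Gamma,\ddot V\rangle-\langle\Gamma^0,\ddot Q\rangle=\langle\Gamma-\Gamma^0,\ddot Q\rangle+\langle\Gamma,S\ddot Q\rangle=O(\tau\theta\|\Omega\|_F^2). \tag{A.3}$$

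Eqs. (A.1)–(A.3) give $\partial_t^2J=\tau\,\partial_\Omega^2f+O(\tau^2\mathcal D)$.

*Effect of minimizing over $P$.* Vary $P$ in a symmetric direction $Y$, and let $x_k^{\mathrm T}$ be row $k$ of $YQ$. In the mixed derivative, the terms with $\alpha$ cancel because $\|v_k\|^2=(P^2)_{kk}$ is independent of $t$. Using $v_k^{\mathrm T}\dot v_k=0$ again,

$$\partial_Y\partial_tJ=\tau\sum_k\big[(x_k^{\mathrm T}v_k)(z_k^{\mathrm T}\dot v_k)+x_k^{\mathrm T}H_k\dot v_k\big]+\tau\langle\Gamma,Y\dot Q\rangle.$$

Each summand is at most $C\|x_k\|\,\|v_k\circ\dot v_k\|$ in modulus. The last inner product is at most $C\sqrt\theta\,\|Y\|_F\|\Omega\|_F$. Hence

$$|\partial_Y\partial_tJ|\le C\tau\sqrt{\mathcal D}\,\|Y\|_F.$$

The second derivative of the minimum over $P$ is the Schur complement $J_{tt}-J_{tP}J_{PP}^{-1}J_{Pt}$. Since $J_{PP}\ge\frac14$, the subtracted term is $O(\tau^2\mathcal D)$. Dividing by $\tau$ proves the second estimate. □
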